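\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{depth}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A $(1+\eps)k$-Competitive Algorithm for the $k$-server Problem on Trees with Constant Amortized Time per Query}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The $k$-server Problem on Trees in Constant Amortized Time}
\institute{}
\maketitle

\begin{abstract}
We study how fast a competitive algorithm for the $k$-server problem on trees can answer queries. The algorithm of Chrobak and Larmore has the optimal deterministic ratio $k$, and Khadiev and Yagafarov implemented it with $O(k\log k)$ time per query. We show that the dependence on $k$ disappears if the ratio is relaxed by an arbitrarily small factor. For every $\eps\in(0,1]$, we give a deterministic $(1+\eps)k$-competitive algorithm with $O(n+k)$ preprocessing time and $O(1/\eps)$ amortized time per query. It runs on a word RAM, for any $n$-node tree with integer edge lengths whose distances fit in a word. The additive constant of the competitive bound depends on the tree and on $k$. We also prove that no exact implementation of the Chrobak--Larmore algorithm is this fast: with words of logarithmic size, naming the server that it brings to each query takes $\Omega(\log k)$ amortized time.
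\end{abstract}

\section{Introduction}
\label{sec:intro}
An online algorithm has to answer each query before it sees the next one. Its quality is usually measured by the competitive ratio \cite{st85}, which compares its cost with the cost of the best solution chosen in hindsight. This measure ignores the time spent on choosing an answer. In this paper, we ask how much time a good ratio requires.

We consider the $k$-server problem on trees. There are $k$ servers in a tree with $n$ nodes. Each query is a node that some server must visit, and the cost is the total distance traveled. If $n>k$, then no deterministic algorithm has ratio below $k$ \cite{mms90}. Chrobak and Larmore \cite{cl91} attained ratio $k$ with an algorithm also known as Double Coverage. On an unweighted tree, its direct implementation takes $O(n)$ time per query. Khadiev and Yagafarov \cite{ky20} obtained $O(k\log^2 n)$, and Kapralov et al.\ \cite{kkmsy20} obtained $O(k^2+k\log n)$. The best bound known to us is $O(k\log k)$ after $O(n)$ preprocessing. It is due to Khadiev and Yagafarov \cite{ky24}, who asked whether $O(k)$ is possible.

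For general metric spaces, the work function algorithm was recently shown to be $k$-competitive \cite{ckz26}, but the query time of its implementations \cite{rbm13,rs22} grows with the number of earlier queries. Randomized algorithms achieve polylogarithmic ratios with polynomial query time \cite{cc26,oai26}. Much faster algorithms are known for weighted caching, which is the case of a star. There, CAMP \cite{camp} speeds up the GreedyDual algorithm \cite{y94} by rounding costs and has ratio $(1+\eps)k$, and GD-Wheel \cite{gdw} has constant amortized time for a limited range of costs.

We show that on every tree, a ratio within any fixed factor $1+\eps$ of the optimum needs only constant amortized time. Let the edge lengths be positive integers, let the height $\Delta$ of the tree fit in a machine word, and let $\eps\in(0,1]$. Our results are the following.
\begin{itemize}
\item There is a deterministic algorithm with $O(n+k)$ preprocessing time and space that answers any $M$ queries in $O(M/\eps)$ total time. Its cost is at most $(1+\eps)k\cdot\OPT+O((n+k^2)\Delta)$, where $\OPT$ is the optimal cost (Theorem~\ref{th:main}).
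\item With $O((n+k^2)\log(2\Delta)/\eps)$ additional time in total, the additive constant can be reduced to $1+\eps$ times that of Chrobak and Larmore. In particular, it is zero if all servers start in one node (Theorem~\ref{th:strict}).
\item In the cell-probe model with words of logarithmic size, every exact implementation of the Chrobak--Larmore algorithm needs $\Omega(\log k)$ amortized time per query. This holds even if it only reports which server reaches the query (Theorem~\ref{th:lower}). Hence the exact simulation studied in \cite{ky20,kkmsy20,ky24} cannot reach constant time.
\end{itemize}

The algorithm rests on three ideas. First, we maintain the virtual tree of \cite{ky24} between queries, so that the Chrobak--Larmore algorithm runs in time proportional to the number of edges that its servers traverse. Second, we run it on a coarse copy of the tree, in which one edge stands for $W$ units of length. We keep adjusting $W$ so that an average query causes about $1/\eps$ edge traversals. Third, we stop the servers one coarse edge early when they come from above. Without this rule, rounding fails: an adversary can alternate between two neighboring nodes that are rounded apart, and pay $1$ for a move that looks like $W$. With it, the adversary is no slower in the coarse tree than in the original one (Lemma~\ref{lm:follower}).

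Letting real servers follow simulated ones lazily is standard \cite{mms90}. Stopping Double Coverage before it reaches its target was used on the line, for a different purpose, in \cite{brs21}. Our lower bound uses the information transfer method of P\u{a}tra\c{s}cu and Demaine \cite{pd06}.

\section{Preliminaries}
\label{sec:prelims}
\subsection{Online Algorithms}
An input is a sequence $I=(q_1,\dots,q_M)$ of queries. A {\bf deterministic online algorithm} $A$ computes its $t$-th answer from $q_1,\dots,q_t$. It is {\bf $c$-competitive} if $cost(A,I)\leq c\cdot\OPT(I)+\alpha$ for all $I$. The constant $\alpha$ may depend on the tree, on $k$ and on the initial positions, but not on $I$. The {\bf amortized time} per query is $O(f)$ if, for every $M$, the first $M$ queries take $O(Mf)$ time after the preprocessing. Our algorithms run on a word RAM whose words can hold $n$, $k$, $\Delta$ and $\lceil 1/\eps\rceil$.

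\subsection{Rooted Trees}
Let $T$ be a rooted tree with $n\geq 2$ nodes and positive integer edge lengths. We think of each edge as a path of unit edges and call the nodes of this subdivided tree {\bf points}. We write $\dist(x,y)$ for the distance between two points, $\dep(x)$ for the distance to the root, and $\Delta$ for the largest depth. Every point is its own ancestor. The subdivided tree is never constructed. A point is stored as an edge of $T$ together with a depth.

\subsection{The $k$-server Problem on Trees}
The tree and the initial nodes $v_1,\dots,v_k$ of the servers are given in advance. After a query $q$, which is a node of $T$, some server must be in $q$. An offline solution may move any number of servers per query. Our algorithm moves only one, and its answer is the id of this server.

For a metric $d$ and two configurations $X=(x_1,\dots,x_k)$ and $Z=(z_1,\dots,z_k)$, we use the potential from \cite{cl91}:
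\[
\Phi_d(X,Z)=k\cdot\min_{\mu}\sum_{i=1}^k d(x_i,z_{\mu(i)})+\sum_{i<j}d(x_i,x_j),
\]
where $\mu$ ranges over permutations. We put $\Phi_0=\sum_{i<j}\dist(v_i,v_j)\leq k^2\Delta$ for the initial positions.

\section{Algorithm}
\label{sec:algorithm}
We start with the Chrobak--Larmore algorithm on an unweighted tree. Let $q$ be an unoccupied node. Consider every occupied node whose path to $q$ contains no other occupied node. In each of them, the server with the smallest id is {\em active}. A {\em phase towards $q$} moves all active servers simultaneously by one edge towards $q$. The algorithm repeats phases until $q$ is occupied.

The next lemma is the core of its analysis. We include the proof for completeness. It does not matter here which server of a node is chosen as active, and in this section we choose an arbitrary one.

\begin{lemma}[\cite{cl91}]\label{lm:phase}
Let $d$ be the metric of an unweighted tree, and let $z$ be a node that is occupied in $Z$ but not in $X$. If a phase towards $z$ moves $m$ servers of $X$, then $\Phi_d(X,Z)$ decreases by at least $m$.
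\end{lemma}
\begin{proof}
For an edge $e$, let $X_e$ and $Z_e$ be the numbers of servers of $X$ and $Z$ that $e$ separates from $z$. On a tree, we have
\[
\Phi_d(X,Z)=k\sum_e|X_e-Z_e|+\sum_e X_e(k-X_e).
\]
The phase decreases $X_e$ by one on $m$ edges. The subtrees behind these edges are disjoint. Together they contain all $k$ servers of $X$ and at most $k-1$ servers of $Z$. Hence $X_e>Z_e$ for one of these edges, and the first term grows by at most $k(m-2)$. The second term changes by the sum of $2X_e-k-1$ over the $m$ edges, which is $2k-m(k+1)$. The total change is at most $-m$.\qed
\end{proof}

\subsection{Coarse Trees}\label{sec:coarse}
Let $W$ be a power of two, called the {\em unit}. The nodes of the {\em coarse tree} $T_W$ are the points whose depth is divisible by $W$. The parent of a non-root node is its ancestor at distance $W$. Let $d_W(x,y)$ be $W$ times the number of edges between $x$ and $y$ in $T_W$.

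For a point $x$, let $\pi_W(x)$ be its lowest ancestor that belongs to $T_W$. The {\em target set} $Q_W(x)$ consists of $\pi_W(x)$ and, if $W\geq 2$ and $\pi_W(x)$ is not the root, of the parent of $\pi_W(x)$ in $T_W$. Thus $Q_1(x)=\{x\}$, and each point of $Q_W(x)$ is at distance less than $2W$ from $x$.

\begin{lemma}\label{lm:distortion}
For all nodes $x,y$ of $T_W$, we have $\dist(x,y)\leq d_W(x,y)\leq\dist(x,y)+2W$.
\end{lemma}
\begin{proof}
Let $l$ be the lowest common ancestor of the points $x$ and $y$. Their lowest common ancestor in $T_W$ is $\pi_W(l)$. Therefore $d_W(x,y)=\dist(x,y)+2\dist(l,\pi_W(l))$.\qed
\end{proof}

We cannot afford this error for each move of the optimal solution, because the analysis multiplies its cost by $k$. The next lemma shows that a walk can be followed through target sets with only one additive error in total.

\begin{lemma}\label{lm:follower}
Let $y$ move through the points of $T$ by $\ell$ unit steps. Then there is a {\em follower} $z$ that moves in $T_W$, satisfies $z\in Q_W(y)$ initially and after each step, and traverses at most $\ell/W+1$ edges of $T_W$. For $W=1$, we can take $z=y$.
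\end{lemma}
\begin{proof}
Let $W\geq 2$. We keep $z$ an ancestor of $y$ and look at the gap $g=\dep(y)-\dep(z)$. We start from $z=\pi_W(y)$ and apply two rules, both initially and after each step of $y$.
\begin{itemize}
\item If $g=0$ and $z$ is not the root, then $z$ moves to its parent in $T_W$.
\item If $g=2W$, then $z$ moves to its child in $T_W$ that is an ancestor of $y$.
\end{itemize}
After this, $z$ is the root or a proper ancestor of $y$, so it is still an ancestor after the next step. Also $g<2W$, so $z\in Q_W(y)$. Each move of $z$ makes $g=W$, and each step of $y$ changes $g$ by one. Hence $y$ makes at least $W$ steps between two consecutive moves of $z$.\qed
\end{proof}

\subsection{Preprocessing and Query Processing}\label{sec:query}
Each server $i$ has a {\em shadow} $x_i$, which is a node of the current coarse tree. Shadows exist only in memory. On a query $q$, we move them by phases towards $\pi_W(q)$ until one of them is in $Q_W(q)$. Then the corresponding real server goes to $q$.

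Let
\[
N=n+k^2,\qquad \beta=30+\lceil 42/\eps\rceil,
\]
and let $W^*$ be the smallest power of two greater than $\Delta$. The run is divided into {\em epochs}, and the unit is fixed within an epoch. A {\em step} is a move of one shadow along one edge of $T_W$. An epoch ends in one of two ways.
\begin{itemize}
\item If its phases have made at least $\beta N$ steps, then we double $W$. This happens in the middle of a query, which continues in the new epoch.
\item If it has answered $N$ queries, then we halve $W$, unless $W=1$.
\end{itemize}
The first unit is a parameter $W_0\leq W^*$. The tree $T_{W^*}$ has a single node and admits no steps. Therefore $W\leq W^*$ at all times.

The preprocessing computes the depths of all nodes, sets $x_i\gets v_i$ for all $i$, and calls $\textsc{StartEpoch}(W_0)$ from Algorithm~\ref{alg:epoch}. Queries are processed by Algorithm~\ref{alg:query}. The procedures \textsc{Build}, \textsc{Open}, \textsc{Phase} and \textsc{Close} are described in Section~\ref{sec:virtual}. The call $\textsc{Open}(r)$ makes $r$ the {\em open node}, and $\textsc{Close}()$ cancels this. The call $\textsc{Phase}()$ performs one phase in $T_W$ towards the open node and returns the number of shadows moved.

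\begin{algorithm}[ht]
\caption{$\textsc{StartEpoch}(U)$. Starting an epoch with the unit $U$.}\label{alg:epoch}
\begin{algorithmic}
\State $W\gets U$, $steps\gets 0$, $answered\gets 0$
\State compute $\pi_W(v)$ for all nodes $v$ of $T$
\For{$i\in\{1,\dots,k\}$}
  \State $x_i\gets\pi_W(x_i)$
\EndFor
\State $\textsc{Build}()$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{ProcessQuery}(q)$. Choosing a server for the query $q$.}\label{alg:query}
\begin{algorithmic}
\State $\textsc{Open}(\pi_W(q))$
\While{no shadow is in $Q_W(q)$}
  \State $steps\gets steps+\textsc{Phase}()$
  \If{$steps\geq\beta N$}
    \State $\textsc{StartEpoch}(2W)$
    \State $\textsc{Open}(\pi_W(q))$
  \EndIf
\EndWhile
\State choose $i$ with $x_i\in Q_W(q)$ and send the server $i$ to $q$
\State $\textsc{Close}()$
\State $answered\gets answered+1$
\If{$answered=N$}
  \State $\textsc{StartEpoch}(\max\{1,W/2\})$
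\EndIf
\end{algorithmic}
\end{algorithm}

The loop terminates, because each phase brings the closest shadow one edge closer to $\pi_W(q)$, and $W$ cannot be doubled beyond $W^*$.

\subsection{Moving the Shadows}\label{sec:virtual}
In this section, $W$ is fixed, and a node is occupied if it contains a shadow.

\subsubsection{Virtual Tree}
The tree $T_W$ can have far more than $n$ nodes, so we represent it implicitly. The {\em segment} of a non-root node $v$ of $T$ is the set of nodes of $T_W$ on the edge from $v$ to its parent, including $v$ but not the parent. The root forms its own segment. The lowest node of a nonempty segment is called an {\em anchor}. There are at most $n$ anchors, and every other node of $T_W$ has exactly one child.

If the segment of $v$ is nonempty, then $\pi_W(v)$ is its anchor. Otherwise, $\pi_W(v)=\pi_W(\textsc{Parent}(v))$. So one traversal of $T$ finds all values $\pi_W(v)$ and the next anchor above each anchor. After that, $\pi_W(x)$ takes $O(1)$ time for any point $x$.

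Let $H$ be the union of the paths in $T_W$ from the root to the shadows and to the open node, if there is one. A node of $H$ is a {\em key node} if it is the root, is occupied, is open, or has at least two children in $H$. All other nodes of $H$ have degree two in $H$. The key nodes cut $H$ into paths, which we call {\em chains}. Up to the presence of the root, the key nodes and the chains form the virtual tree of \cite{ky24}. We keep the following data.
\begin{itemize}
\item We store a record for each key node and each anchor in $H$. It contains the segment, the depth and the list of shadows of the node.
\item A {\em link} joins two stored nodes that have no stored node between them. Each record has its upward link and a doubly linked list of its downward links.
\item The two end links of each chain point to each other, so a chain can be crossed in $O(1)$ time.
\item Each segment that meets $H$ points to its lowest node in $H$. This node is an anchor or a leaf of $H$, so it is stored.
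\end{itemize}
This takes $O(n+k)$ space. Splitting a link by a new record and merging two links take $O(1)$ time, including the repair of the chain pointers. We need two more operations.

$\textsc{Promote}(u)$ prepares a stored node $u$ to become a key node. If $u$ is inside a chain, then we walk from $u$ along the links in both directions alternately, until we meet an end of the chain. Its pointer gives the other end, and we split the chain at $u$. The time is linear in the number of links between $u$ and the nearer end.

$\textsc{Release}(u)$ is called when $u$ has just lost a shadow or stopped being open. If $u$ is still a key node, then nothing happens. Otherwise, $u$ has at most one child in $H$. If it has one, then we join its two chains and discard its record unless it is an anchor. If it has none, then its parent in $T_W$ is occupied in all our calls. So the chain of $u$ is a single edge. We delete this edge together with $u$ and update the pointer of the segment of $u$. The time is $O(1)$.

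\subsubsection{Operations}
The next lemma describes the four procedures.

\begin{lemma}\label{lm:structure}
The structure supports the following operations.
\begin{enumerate}
\item[(i)] $\textsc{Build}()$ takes $O(n+k\log k)$ time, and $O(n+k)$ time if all shadows are in anchors.
\item[(ii)] For an anchor $r$, $\textsc{Open}(r)$ takes $O(1+\min\{n,\delta\})$ time, where $\delta$ is the number of edges of $T_W$ between $r$ and the closest shadow.
\item[(iii)] If the open node is unoccupied, then $\textsc{Phase}()$ takes $O(m)$ time, where $m$ is the number of shadows moved.
\item[(iv)] If $\pi_W(q)$ is open, then in $O(1)$ time we find a shadow in $Q_W(q)$ or learn that there is none. If there is one, then $\textsc{Close}()$ takes $O(1)$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We distribute the shadows among the segments and sort those outside anchors by depth. A bottom-up pass over the segments creates the records and the links. One traversal of the links creates the chain pointers.

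(ii) We go up from $r$, anchor by anchor, until we reach a segment that meets $H$. Its pointer gives the lowest ancestor $p$ of $r$ in $H$. We call $\textsc{Promote}(p)$. If $p\neq r$, then we attach a new chain from $p$ to $r$ through the visited anchors and update the pointers of their segments.

Every path from $r$ to a shadow passes through $p$. If $p$ was inside a chain, then such a path also passes through an end of that chain. Hence both the ascent and \textsc{Promote} take $O(1+\delta)$ time. They also take $O(n)$ time, because all stored nodes inside a chain are anchors.

(iii) We run a depth-first search from the open node $r$. It crosses each chain by its pointer and turns back at occupied nodes without scanning their links. It reaches exactly the $m\geq 1$ nodes that contain active shadows. Apart from $r$ and the root, each unoccupied key node has degree at least three. So the explored tree has at most $m+2$ nodes of degree below three, and the search takes $O(m)$ time.

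For each reached occupied node $u$, the search gives the first link towards $r$. Let $u'$ be the neighbor of $u$ in $T_W$ along this link. We create a record for $u'$ if it has none. Then we call $\textsc{Promote}(u')$, which takes $O(1)$ time because $u'$ is adjacent to the key node $u$. Finally, we move one shadow from $u$ to $u'$ and call $\textsc{Release}(u)$. If $u$ has no child in $H$, then $u'$ is its parent, as \textsc{Release} requires. Different nodes $u$ are reached by different chains, and none of them lies behind another. Hence these updates do not affect the links found for the remaining nodes.

(iv) We inspect the record of $r=\pi_W(q)$ and the other end of its upward link. To close $r$, we call $\textsc{Release}(r)$. Here $r$ or its parent is occupied, as required.\qed
\end{proof}

\subsection{Time Complexity}
\begin{lemma}\label{lm:time}
The preprocessing takes $O(n+k)$ time. Each epoch takes $O(\beta N)$ time. At most $2M/N+\log_2(W^*/W_0)$ epochs end during the first $M$ queries.
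\end{lemma}
\begin{proof}
The servers start in nodes of $T$, so the first \textsc{Build} finds all shadows in anchors. This gives the first claim.

Starting an epoch takes $O(n+k\log k)=O(N)$ time. The epoch makes fewer than $\beta N+k$ steps, so its phases and loop tests take $O(\beta N)$ time. Consider a call of \textsc{Open} whose query is answered in the same epoch after $j$ more phases. A phase moves each shadow by at most one edge, so $\delta\leq j+1$ in Lemma~\ref{lm:structure}(ii). There are at most $N$ such calls, and they take $O(\beta N)$ time together. At most one more call is interrupted by a doubling, and it takes $O(n)$ time. The remaining work is $O(1)$ per query.

At most $M/N$ epochs end by answering $N$ queries. Since $W\leq W^*$, the number of doublings exceeds the number of halvings by at most $\log_2(W^*/W_0)$.\qed
\end{proof}

\subsection{Competitive Ratio}
Fix an input and an optimal solution for it. We let this solution make its moves as soon as a query arrives, before any phase. Let $S$ be the total distance in $T$ traveled by the shadows, including the rounding in \textsc{StartEpoch}. Let $W_e$ be the unit of an epoch $e$, and put
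\[
E=\sum_{e:\,W_e\geq 2}NW_e,
\]
where the sum includes the last, unfinished epoch. We show that all errors amount to $O(E)$, and that $E$ is small compared with $S$.

\begin{lemma}\label{lm:real}
The cost of the algorithm is at most $S+4E$.
\end{lemma}
\begin{proof}
Let $G$ be the sum of the distances between the servers and their shadows. Initially $G=0$, and the moves of the shadows increase it by at most $S$ in total. Suppose that the server $i$ goes from $v$ to $q$. The cost of this move plus the change of $G$ is
\[
\dist(v,q)+\dist(q,x_i)-\dist(v,x_i)\leq 2\dist(q,x_i).
\]
Since $x_i\in Q_W(q)$, this is $0$ for $W=1$ and less than $4W$ otherwise. An epoch answers at most $N$ queries, and $G\geq 0$ at the end.\qed
\end{proof}

\begin{lemma}\label{lm:shadows}
$S\leq k\cdot\OPT+\Phi_0+10E$.
\end{lemma}
\begin{proof}
Let $X$ be the configuration of the shadows, let $Y$ be that of the optimal solution, and let $\Psi=\Phi_{\dist}(X,Y)$. Before the first epoch, $\Psi=\Phi_0$. Consider an epoch with the unit $W$. Let $S_e$ and $\OPT_e$ be the distances traveled in it by $X$ and $Y$. We claim that
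\begin{equation}\label{eq:epoch}
S_e+\Psi_{\rm end}-\Psi_{\rm start}\leq k\cdot\OPT_e+
\begin{cases}0,&W=1,\\ 10k^2W,&W\geq 2.\end{cases}
\end{equation}
The lemma follows by summing over the epochs, because $k^2\leq N$ and $\Psi\geq 0$.

If $W=1$, then rounding moves nothing. A unit move in $Y$ increases $\Psi$ by at most $k$. Each phase goes towards a node of $Y$, so (\ref{eq:epoch}) follows from Lemma~\ref{lm:phase}.

Let $W\geq 2$. The rounding at the start moves the shadows by at most $kW$ in total. Each unit of this distance increases $\Psi$ by at most $2k-1$. So the rounding contributes at most $2k^2W$ to the left side of (\ref{eq:epoch}).

For the rest of the epoch, we give each server of $Y$ a new follower from Lemma~\ref{lm:follower}. Let $Z$ be the configuration of the followers, and let $\Psi'=\Phi_{d_W}(X,Z)$. The followers traverse at most $\OPT_e/W+k$ edges, and each traversal increases $\Psi'$ by at most $kW$. In total, they increase $\Psi'$ by at most $k\cdot\OPT_e+k^2W$.

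Consider a phase for a query $q$. Some server of $Y$ is in $q$, so its follower $z$ is in $Q_W(q)$. This set consists of one node or two adjacent nodes, and it contains no shadow. Therefore the phase towards $\pi_W(q)$ is also a phase towards $z$: the same shadows are active, and they use the same edges. If it moves $m$ shadows, then they travel $mW$, and $\Psi'$ decreases by at least $mW$ by Lemma~\ref{lm:phase}.

It remains to compare $\Psi'$ with $\Psi$. Each follower $z_j$ is within $2W$ of its server $y_j$. By Lemma~\ref{lm:distortion},
\[
-2W\leq d_W(x_i,z_j)-\dist(x_i,y_j)\leq 4W,\qquad
0\leq d_W(x_i,x_j)-\dist(x_i,x_j)\leq 2W.
\]
Hence $-2k^2W\leq\Psi'-\Psi\leq 5k^2W$ at every moment after the rounding. So the change of $\Psi$ over this part of the epoch exceeds the change of $\Psi'$ by at most $7k^2W$. The errors add up to $(2+1+7)k^2W$, which proves (\ref{eq:epoch}).\qed
\end{proof}

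\begin{lemma}\label{lm:error}
$E\leq 3S/\beta+E_0$, where $E_0=2N(W_0-1)$.
\end{lemma}
\begin{proof}
Let $a_W$ be the number of epochs with the unit $W$ that end by doubling. The shadows travel at least $\beta NW$ in each of them, so $\sum_W a_WNW\leq S/\beta$.

An epoch with the unit $W\geq 2$ is the first one, or follows a doubling from $W/2$, or follows a halving from $2W$. The transitions $W\to 2W$ and $2W\to W$ alternate, and the latter can come first only if $W<W_0$. So there are at most $a_{W/2}+a_W$ epochs with the unit $W$, plus one if $W\leq W_0$. Therefore
\[
E\leq\sum_W a_WN(2W+W)+N(2+4+\dots+W_0)\leq 3S/\beta+2N(W_0-1),
\]
where the sum $2+4+\dots+W_0$ is empty for $W_0=1$.\qed
\end{proof}

Lemmas~\ref{lm:shadows} and~\ref{lm:error} give $(1-30/\beta)S\leq k\cdot\OPT+\Phi_0+10E_0$. Lemmas~\ref{lm:real} and~\ref{lm:error} bound the cost by $(1+12/\beta)S+4E_0$. By the choice of $\beta$, we have $(\beta+12)/(\beta-30)\leq 1+\eps\leq 2$. Hence
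\begin{equation}\label{eq:cost}
cost\leq(1+\eps)(k\cdot\OPT+\Phi_0)+24E_0.
\end{equation}
The two extreme values of $W_0$ give our main results.

\begin{theorem}\label{th:main}
For every $\eps\in(0,1]$, there is a deterministic word RAM algorithm for the $k$-server problem on trees with positive integer edge lengths that has the following properties:
(i) the preprocessing time and the space are $O(n+k)$;
(ii) the amortized time per query is $O(1/\eps)$;
(iii) the cost is at most $(1+\eps)k\cdot\OPT+O((n+k^2)\Delta)$.
\end{theorem}
\begin{proof}
Take $W_0=W^*\leq 2\Delta$. Property (i) was shown above, and (iii) follows from (\ref{eq:cost}). If $M<N$, then all queries belong to the first epoch. Its coarse tree has one node, so each query takes $O(1)$ time. If $M\geq N$, then by Lemma~\ref{lm:time} the total time is $O((2M/N+1)\beta N)=O(M/\eps)$.\qed
\end{proof}

This version serves the first queries crudely and pays for them from the additive constant. We can pay with time instead.

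\begin{theorem}\label{th:strict}
In the same setting, there is a deterministic algorithm with $O(n+k)$ space whose cost is at most $(1+\eps)\bigl(k\cdot\OPT+\sum_{i<j}\dist(v_i,v_j)\bigr)$ and whose total time for $M$ queries is $O\bigl((M+(n+k^2)\log(2\Delta))/\eps\bigr)$.
\end{theorem}
\begin{proof}
Take $W_0=1$. Then $E_0=0$ in (\ref{eq:cost}), and the time bound follows from Lemma~\ref{lm:time}.\qed
\end{proof}

If we let $\beta$ grow slowly, then a single algorithm achieves every ratio above $k$.

\begin{corollary}\label{cr:logstar}
In the same setting, assume that the number $M$ of queries also fits in a word. Then there is a deterministic algorithm with $O(1+\log^*M)$ amortized time per query that is $c$-competitive for every $c>k$. Its additive constant depends on $c$.
\end{corollary}
\begin{proof}
Take $W_0=W^*$, and use $\beta=31+\log^*t$ in an epoch that starts after $t$ answered queries. The time bound follows as in Theorem~\ref{th:main}. Lemmas~\ref{lm:real} and~\ref{lm:shadows} do not involve $\beta$. Given $c$, let $\eps=\min\{1,c/k-1\}$. By the count in Lemma~\ref{lm:time}, the number of epochs with $\beta<30+\lceil 42/\eps\rceil$ is bounded independently of the input. Each of them adds at most $3NW^*$ to the bound on $E$ in Lemma~\ref{lm:error}. So (\ref{eq:cost}) holds with a larger constant $E_0$.\qed
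\end{proof}

\section{Lower Bound for Exact Implementations}
\label{sec:lower}
An {\em exact implementation} reports, for each query, the id of the server that the Chrobak--Larmore algorithm brings to it. Among servers in the same node, the one with the smallest id is preferred, as in \cite{ky24}.

We use the cell-probe model. The memory consists of $2^w$ cells of $w$ bits, and it holds all information that is kept between queries. Only accesses to cells, called probes, are counted. The initial memory may be an arbitrary function of the tree and the initial positions. A lower bound in this model also holds for the word RAM.

The hard input makes the distances traveled by the servers accumulate prefix sums. A race between two servers then compares such a sum with a threshold.

\subsection{The Hard Input}
Let $m=2^h\geq 2$, $k=2m$, and $K=6m^3$. For $t\in\{0,\dots,m-1\}$, let $\sigma(t)$ be obtained by reversing the $h$ bits of $t$, and put $p_t=(\sigma(t)+1)m$.

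The tree is unweighted. It consists of a path with nodes $0,1,\dots,P$, where $P=m^2+m$, and of paths of length $4kK$ attached to it. We call them the {\em spine} and the {\em legs}. The {\em base} of a leg is its spine node, and the {\em height} of a node is its distance from the spine. For each $t$, there are two servers $A_t$ and $B_t$, where $A_t$ has the smaller id, and there are $m+3$ legs:
\begin{itemize}
\item the home leg of $A_t$ with base $p_t$, where $A_t$ starts at distance $3m^2(t+1)$ from the spine node $0$;
\item the home leg of $B_t$ with base $0$, where $B_t$ starts at height $3m^2t+1$;
\item the exit legs of $t$, with bases $0$ and $p_t,p_t+1,\dots,p_t+m-1$.
\end{itemize}
The tree has $O(k^6)$ nodes.

Let $g_0,\dots,g_{m-1}$ be independent and uniform in $\{0,\dots,m-1\}$. Put
\[
s_{-1}=0,\qquad s_t=\sum_{j<t:\;p_j<p_t}g_j,\qquad \theta_t=3m^2-s_t+s_{t-1}.
\]
Then $0\leq s_t<m^2$ and $2m^2<\theta_t<4m^2$. {\em Round} $t$ consists of three queries:
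\begin{enumerate}
\item the node of height $\theta_t$ in the home leg of $B_t$;
\item the node of height $K$ in the exit leg of $t$ with base $0$;
\item the node of height $K$ in the exit leg of $t$ with base $p_t+g_t$.
\end{enumerate}

\begin{lemma}\label{lm:race}
After rounds $0,\dots,t-1$, the second query of round $t$ is served by $A_t$. If $\theta_t$ in the first query is replaced by an integer $\theta$ with $2m^2\leq\theta<\theta_t$, then the second query is not served by $A_t$. After all $m$ rounds, the servers are in distinct exit legs at heights between $1$ and $K$.
\end{lemma}
\begin{proof}
Let $\Theta_t=\sum_{j<t}\theta_j=3m^2t-s_{t-1}$. We show by induction that the following holds before round $t$.
\begin{itemize}
\item For $u\geq t$, the server $B_u$ is in its home leg at height $3m^2u+1-\Theta_t$.
\item For $u\geq t$, the server $A_u$ is in its home leg, and its distance from $0$ is $3m^2(u+1)-\Theta_t-\sum_{j<t:\,p_j<p_u}g_j$.
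\item The other servers are in distinct exit legs of earlier rounds, at heights between $K-5m^2t$ and $K$.
\end{itemize}
For every $t\leq m$, these formulas describe positive heights. In particular, the distance of $A_u$ is at least $2m^2>p_u$. The statement holds for $t=0$.

Before round $t$, the server $A_t$ is at distance $\theta_t$ from $0$, and $B_t$ is at height $1+s_{t-1}\leq m^2$. A first query at height $\theta\geq 2m^2$ lies behind $B_t$, so only $B_t$ moves. In every phase, some server closest to the query is active. Hence a query is always served by a server that was closest to it when it arrived. If $\theta<\theta_t$, then $B_t$ is closer to the second query than $A_t$, so $A_t$ does not serve it.

Let $\theta=\theta_t$. We describe the rest of the round as it runs while no server except $A_t$ and $B_t$ reaches the spine. In the second query, $A_t$ and $B_t$ meet in $0$ after $\theta_t$ phases. Then $A_t$ goes on, and $B_t$ stays. Any other server, in a leg with base $p$, is active until $A_t$ comes to the spine node $\min\{p,p_t\}$. So it moves by $\theta_t-\min\{p,p_t\}$. In the third query, $B_t$ goes from $0$ to its exit leg and $A_t$ stays. The other server moves by $\min\{p,p_t+g_t\}$.

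Thus a server with base $p$ moves in total by $\theta_t$ if $p\leq p_t$, by $\theta_t+g_t$ if $p\geq p_t+m$, and by at most $5m^2$ in any case. These distances give exactly the statement for $t+1$. Its heights are positive, so indeed no other server reaches the spine.\qed
\end{proof}

The next lemma allows us to repeat the construction.

\begin{lemma}\label{lm:reset}
After the $m$ rounds, $3k+1$ queries return every server to its initial node.
\end{lemma}
\begin{proof}
A query behind a server in its leg moves only that server. We number the servers from $1$ to $k$ and use $k$ such queries to put the server $i$ at height $iK$ in its exit leg.

Next, for $i=1,\dots,k$, we query the node of height $3kK$ in the home leg of the server $i$. Suppose that this server is at height $y$ and no other server reaches the spine. Then it serves the query, and each other server moves by an amount between $y$ and $y+P$. So each query changes the difference between the heights of two waiting servers by at most $P$, and $kP\leq K/2$. By induction, the waiting servers stay at heights at least $K/2$, and each server starts its turn at height at most $3K/2$. A server that is already at home moves by at most $2K$ per query, so it stays in its leg as well. This confirms the supposition.

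Now we use $k$ queries behind the servers to put each of them at its initial height plus $3kK$. Finally, we query the initial node of $B_0$. All servers are active for $3kK$ phases, and they end in their initial nodes.\qed
\end{proof}

\subsection{Counting the Probes}
\begin{theorem}\label{th:lower}
Let $k$ be a sufficiently large power of two. There are an unweighted tree with $O(k^6)$ nodes and initial positions of the servers such that every exact implementation with $w=\Theta(\log k)$ makes $\Omega(M\log k)$ probes on some inputs of arbitrarily large length $M$. This holds with unlimited preprocessing, and in expectation for zero-error randomized implementations.
\end{theorem}
\begin{proof}
A {\em cycle} consists of the $m$ rounds and the queries of Lemma~\ref{lm:reset}, so it has $O(m)$ queries. The input consists of any number of cycles with independent values $g_t$. Consider one cycle, and fix all earlier cycles and the random bits of the implementation. Let $\tau$ be the number of probes in the $m$ rounds. It suffices to show that $\mathbb{E}[\tau]=\Omega(mh)$. We use an encoding argument with separating sets, following \cite{pd06}.

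Take a complete binary tree whose leaves are the rounds in their order. Consider an internal node, and let $I$ and $J$ be the sets of rounds under its left and right child, with $|I|=|J|=L$. Let $C_I$ and $C_J$ be the sets of cells probed in these rounds. We encode $(g_t)_{t\in I}$ for a decoder who knows all other values $g_t$.

If we sort $I\cup J$ by $p_t$, then the rounds of $I$ and $J$ alternate, starting with $I$. Indeed, after the reversal, the bit that distinguishes $I$ from $J$ is the least significant bit that varies. So the values $s_t$ for $t\in J$ give all prefix sums of $(g_t)_{t\in I}$ in this order. Let $t_0$ be the first round of $J$. Since $s_t=3m^2-\theta_t+s_{t-1}$, it suffices to recover $s_{t_0-1}$ and $(\theta_t)_{t\in J}$.

The encoder and the decoder share a sequence $F_1,F_2,\dots$ of independent uniformly random sets of cells. The message contains
\begin{itemize}
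\item the number $s_{t_0-1}$;
\item the list of cells of $C_I\cap C_J$, with their contents at the end of $I$;
\item the first index $i$ such that $F_i$ contains $C_J\setminus C_I$ and is disjoint from $C_I\setminus C_J$.
\end{itemize}
For given $C_I$ and $C_J$, the expectation of $i$ is at most $2^{|C_I|+|C_J|}$. By Jensen's inequality, a prefix-free code for $i$ has expected length $O(1+|C_I|+|C_J|)$.

The queries before $I$ depend only on known values, so the decoder knows the memory before $I$. It simulates the rounds of $J$ and reads a cell as follows. If the simulation has already written the cell, then it uses that value. Otherwise, if the cell is in the list, then it uses the listed contents. Otherwise, if the cell is in $F_i$, then it is not in $C_I$, and the decoder uses its contents before $I$. In the remaining case, the simulation {\em aborts}. A simulation that does not abort is correct, and the simulation of the true queries never aborts.

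In round $t\in J$, the decoder tries $\theta=2m^2,2m^2+1,\dots$ in place of $\theta_t$ and simulates the first two queries. If the trial aborts or the second answer is not $A_t$, then the trial is undone. By Lemma~\ref{lm:race}, the first successful trial has $\theta=\theta_t$. The decoder knows $g_t$, so it can simulate the third query and go to the next round. In this way it recovers $(g_t)_{t\in I}$, whose entropy is $Lh$. Hence
\[
Lh=O\bigl(w+w\,\mathbb{E}|C_I\cap C_J|+\mathbb{E}|C_I|+\mathbb{E}|C_J|\bigr).
\]

We sum this over the $m-1$ internal nodes. The left sides add up to $mh^2/2$. For a cell of $C_I\cap C_J$, its last probe in $I$ and its first probe in $J$ are consecutive probes of this cell, and this pair determines the internal node. So $\sum|C_I\cap C_J|\leq\tau$. Each round lies under $h$ internal nodes, so $\sum(|C_I|+|C_J|)\leq h\tau$. We obtain $mh^2=O(mw+(w+h)\mathbb{E}[\tau])$. Since $w=\Theta(h)$, this gives $\mathbb{E}[\tau]=\Omega(mh)$ for large $m$.\qed
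\end{proof}

\section{Conclusion}
For every fixed $\eps>0$, the $k$-server problem on trees with word-size integer distances has a deterministic $(1+\eps)k$-competitive algorithm with linear preprocessing and constant amortized time per query. Following the Chrobak--Larmore algorithm exactly takes $\Omega(\log k)$ amortized time with words of logarithmic size.

Two questions remain. Our lower bound concerns one algorithm, and it does not exclude a different algorithm with ratio exactly $k$ and constant amortized time. Also, a single query can be slow in our algorithm, and we do not know whether ratio $O(k)$ is possible with constant worst-case time per query.

\end{document}
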